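Claude

*Autonomous unpublished manuscript*

УДК 519.21

# Скільки незалежності потребує ідеальне шумопоглинання в деревоподібній бібліотеці?

# How much independence does ideal de-noising in a tree library need?

Розглянуто деревоподібні бібліотеки базисів у $\mathbb R^n$ та шуми з рівномірно субгауссовими коефіцієнтами в усіх базисах бібліотеки. Припускається, що в одному з базисів будь-які $r$ коефіцієнтів незалежні. Для фіксованого парного $r$ найкращий множник в оракульній нерівності у найгіршому випадку дорівнює $n^{2/(r+2)}$ з точністю до логарифмів.

*Ключові слова:* шумопоглинання, φ-субгауссові випадкові величини, обмежена незалежність.

In one basis, sub-Gaussian noise coefficients give an oracle inequality with a logarithmic factor, however they depend on each other. We show that this fails when the basis has to be chosen. We consider tree libraries in $\mathbb R^n$ and noise whose coefficients are uniformly sub-Gaussian in all bases of the library and $r$-wise independent in one of them. For fixed even $r$, the optimal factor in the worst case over such libraries and noises is $n^{2/(r+2)}$ up to logarithms, and best-basis thresholding attains it. A power of $n$ is also lost in the Walsh packet library and in the two-dimensional block cosine library. For these two, the worst-case factor is polylogarithmic exactly when $r$ is at least of order $\log n/\log\log n$. The upper bounds extend to φ-sub-Gaussian noise.

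*Keywords:* signal de-noising, φ-sub-Gaussian random variables, limited independence, best basis.

## Introduction

A signal $s\in\mathbb R^n$ is observed as $y=s+z$, and a library $\mathcal L$ of orthonormal bases is available. Write $s_i[\mathcal B]$ for the coefficients of $s$ in a basis $\mathcal B$, and $\tau$ for the noise level. Ideal de-noising asks for an estimator such that, for all $s$,

$$\mathrm E\|\hat s-s\|^2\le\rho\,\big(\tau^2+\mathcal R^*(s,\mathcal L)\big),\qquad \mathcal R^*(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\sum_i\min(s_i^2[\mathcal B],\tau^2).\tag{1}$$

Let $\rho(\mathcal L,z)$ be the infimum of the possible factors $\rho$. The estimator may depend on the law of $z$.

High-probability inequalities of this type are due to Donoho and Johnstone [1] for Gaussian noise and to Ferrando and Pyke [2] for strictly sub-Gaussian noise. Troshki [3] considers φ-sub-Gaussian noise. These papers assume independent noise. For a library with $M$ vectors, their method is a union bound over about $M^j$ subspaces of each dimension $j$. Baraud's model selection theorem [4] needs only finitely many moments, but it assumes independence and is effective for polynomially many models.

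For a single basis, dependence is harmless [5], and the factor for thresholding is governed by the tails [6, 7].

The proofs in [3] expand the noise in an auxiliary orthonormal basis and treat the coefficients as φ-sub-Gaussian and independent. By the Darmois–Skitovich theorem, rotated coefficients of non-Gaussian independent noise are in general only uncorrelated. This suggests our question. *If the noise is φ-sub-Gaussian in every basis of the library, is absence of correlation enough? If not, how much independence is needed?*

We answer it for tree libraries, the class that contains wavelet packets and cosine packets [8]. Let the coefficients be uniformly sub-Gaussian in all bases and $r$-wise independent in one, with $r$ even.

- Best-basis thresholding satisfies (1) with the factor $n^{2/(r+2)}$ up to logarithms. For $r\ge\log n$ the factor is $C\log n$ (Theorem 1).
- No estimator improves the exponent $2/(r+2)$ over all tree libraries. Thus white noise can cost $\sqrt n$, up to logarithms, while each basis alone costs $O(\log n)$ (Theorem 2).
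- A power of $n$ is lost in two classical libraries, Walsh packets and two-dimensional block cosines. Tails lighter than Gaussian in every basis do not prevent a loss for white noise (Theorem 2 and Example 3).

The upper bound replaces the exponentially many subspaces by polynomially many directions that depend on the signal. A simpler reduction, to sums over intervals, is known for piecewise constant fits [9].

The lower bounds use two sparse signals whose difference has large energy but bounded coefficients in every basis of the library. The closest example known to us is due to Candès and Plan [10, Section 2.1]. It concerns the lasso for spikes and sinusoids with one sinusoid deleted. Our libraries keep all their vectors, and our bounds hold for all estimators. Other borrowed ideas are credited where they are used.

## 1 Definitions and preliminary results on $Sub_\varphi(\Omega)$ and tree libraries

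The letters $c,C$ denote positive constants, absolute unless a dependence is indicated. The norm $\|\cdot\|$ is Euclidean.

**Definition 1.** ([11, 12]) Let $\varphi$ be an Orlicz N-function with $\liminf_{x\to0}\varphi(x)/x^2>0$, and let $\varphi^*$ be its Young–Fenchel transform. The space $Sub_\varphi(\Omega)$ consists of the centered random variables with finite norm

$$\tau_\varphi(\xi)=\inf\{a\ge0:\ \mathrm Ee^{t\xi}\le e^{\varphi(at)}\text{ for all }t\in\mathbb R\}.$$

If $\tau_\varphi(\xi)\le\tau$, then

$$P\{|\xi|>x\}\le2\exp\{-\varphi^*(x/\tau)\}.\tag{2}$$

A bounded centered variable satisfies $\tau_\varphi(\xi)\le C_\varphi\|\xi\|_\infty$.

As in [3], the main examples are $\varphi_p(x)=|x|^p/p$ for $1<p\le2$ and $\varphi_p(x)=\max(x^2,|x|^p)/p$ for $p>2$. Put

$$q=\frac p{p-1},\qquad\beta=\max(1,2/q).$$

In both cases $\varphi_p^*(x)\ge|x|^q/q-1$. We write $\tau_2$ for the sub-Gaussian norm $\tau_{\varphi_2}$. Its square is subadditive on independent summands, and $\tau_{\varphi_p}\le C_p\tau_2$ for $p\ge2$.

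**Definition 2.** Take a rooted tree whose leaves have depth $J\ge1$ and whose other nodes have between two and four children. Attach to each node $v$ a nonzero subspace $V_v$ with an orthonormal basis $\mathcal B_v$. The root carries $\mathbb R^n$, and the space of each parent is the orthogonal sum of the spaces of its children. A *cut* is a set $\pi$ of nodes that meets each path from the root to a leaf exactly once. The *tree library* consists of the bases $\bigcup_{v\in\pi}\mathcal B_v$ over all cuts $\pi$.

Thus $2^J\le n$, and there are $M=n(J+1)$ library vectors, counted with multiplicity. Let $N_{\mathcal L}(x)$ be the least number of nonzero coefficients of $x$ in a basis of $\mathcal L$.

**Example 1.** In the *Walsh packet library* $\mathcal W_n$, $n=2^J$, the nodes are the dyadic intervals, and $\mathcal B_v$ is the Walsh basis of the interval. The Walsh transform maps this library onto the Haar wavelet packet library.

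In the *block cosine library* $\mathcal C_n$, $n=4^J$, the nodes are the dyadic squares of a $2^J\times2^J$ image. On a square of side $\ell$, the basis consists of the normalized tensor products of the vectors

$$\big(\cos(\pi j(t+\tfrac12)/\ell)\big)_{0\le t<\ell},\qquad 0\le j<\ell.\tag{3}$$

Both libraries contain the coordinate basis.

We use three conditions on the noise.

**Condition $A$.** $\tau_\varphi(\langle z,e\rangle)\le\tau$ for every library vector $e$.

**Condition $I_r$.** In some basis of the library, any $r$ coefficients of $z$ are independent.

**Condition $B_r$.** $\mathrm Ez=0$, and $\mathrm E|\langle z,\theta\rangle|^r\le\sigma^r$ for every unit vector $\theta$.

Throughout, $T=\tau\,\varphi^{*(-1)}(\log M)$.

**Lemma 1.** *(a) If $\tau_\varphi(\xi)\le\tau$, then $\mathrm E(\xi^2-T^2)_+\le8T^2/M$.*

*(b) Let $r\ge2$ be even. Suppose that the coefficients of $z$ in some orthonormal basis are $r$-wise independent and have $\tau_{\varphi_p}$-norm at most $\tau$. Then $B_r$ holds with $\sigma^2=C_p\tau^2r^\beta$.*

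*Proof.* (a) By convexity, $\varphi^*(x/\tau)\ge(x/T)\log M$ for $x\ge T$. By (2), the expectation is at most $4\int_T^\infty xM^{-x/T}dx\le8T^2/M$.

(b) Each monomial of $\langle z,\theta\rangle^r$ involves at most $r$ coefficients, so we may assume full independence.

For $p\ge2$ the function $\varphi_p(\sqrt x)$ is convex, so $\varphi_p(t\tau\theta_i)\le\theta_i^2\varphi_p(t\tau)$. Hence $\tau_{\varphi_p}(\langle z,\theta\rangle)\le\tau$, and integration of (2) gives the claim. For $p<2$, inequality (2) shows that the coefficients have $\tau_2$-norm at most $C_p\tau$, and the case $p=2$ applies. □

**Remark 1.** For one basis, Condition $A$ suffices. Soft thresholding of $s_i+\xi_i$ at level $T$ has error at most $\min(|s_i|,2T)+(|\xi_i|-T)_+$. By Lemma 1(a),

$$\rho(\{\mathcal B\},z)\le16\max(1,T^2/\tau^2)\qquad\text{for each }\mathcal B\in\mathcal L.$$

If the noise coefficients are bounded by $C\tau$, thresholding at that bound gives a constant factor.

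## 2 Main results

Let $\hat s^*$ minimize $\|y-x\|^2+\Lambda N_{\mathcal L}(x)$. This is the estimator of [1–3]: choose the basis that minimizes $\sum_i\min(y_i^2[\mathcal B],\Lambda)$, then apply hard thresholding at $\sqrt\Lambda$.

Order the leaves from left to right. Let $P_v$ be the orthogonal projection onto $V_v$. For an interval $I$ of leaves, let $P_I$ project onto the sum of their spaces. Split $P_vs=s_v^\circ+u_v$, where $s_v^\circ$ keeps the coefficients in $\mathcal B_v$ of modulus greater than $\sqrt\Lambda$.

**Lemma 2.** *Let $\mathcal F$ be a family of intervals of leaves such that every interval is a disjoint union of at most $\kappa$ members of $\mathcal F$. Let $\lambda\ge\tau^2$ and $\Lambda=320\kappa\lambda$. Let $\Theta$ be the list of the $M$ library vectors and of the normalized nonzero vectors among the $u_v$ and the $P_Is$, $I\in\mathcal F$. Put*

$$S=\sum_{\theta\in\Theta}\big(\langle z,\theta\rangle^2-\lambda\big)_+.$$

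*If $\mathrm Ez=0$, then*

$$\mathrm E\|\hat s^*-s\|^2\le2\Lambda\tau^{-2}\mathcal R^*(s,\mathcal L)+\Lambda/8+40\,\mathrm ES.$$

*Proof.* Put $K(x)=\|x-s\|^2+\Lambda N_{\mathcal L}(x)$. Fix $x$ and a cut that attains $N_{\mathcal L}(x)$. Call a node $v$ of this cut *active* if $x_v=P_vx\ne0$.

The leaves outside the active nodes form at most $N_{\mathcal L}(x)+1$ intervals. Split these into members $I$ of $\mathcal F$. Then

$$x-s=\sum_{v\text{ active}}\big[(x_v-s_v^\circ)-u_v\big]-\sum_IP_Is.\tag{4}$$

Let $n_v$ and $k_v$ count the nonzero coefficients of $x_v$ and $s_v^\circ$ in $\mathcal B_v$. Thresholding minimizes the penalized error in $\mathcal B_v$, so

$$\|u_v\|^2+\Lambda k_v\le\|x_v-P_vs\|^2+\Lambda n_v.$$

Hence $\sum_{v\text{ active}}(\|u_v\|^2+\Lambda k_v)\le K(x)$.

Expand each $x_v-s_v^\circ$ in $\mathcal B_v$. Then (4) becomes a sum $\sum c_\theta\theta$ over distinct entries of $\Theta$. The number of its terms is at most

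$$\sum_{v\text{ active}}(n_v+k_v+1)+\kappa\big(N_{\mathcal L}(x)+1\big)\le4\kappa K(x)/\Lambda+\kappa.$$

Since $\|x_v-s_v^\circ\|^2\le2\|x_v-P_vs\|^2+2\|u_v\|^2$, we also have $\sum c_\theta^2\le5K(x)$. Apply to each term the inequality

$$2c_\theta\langle z,\theta\rangle\le c_\theta^2/20+20\lambda+20\big(\langle z,\theta\rangle^2-\lambda\big)_+ .$$

This gives, simultaneously for all $x$,

$$2\langle z,x-s\rangle\le K(x)/2+\Lambda/16+20S.\tag{5}$$

Let $s^0$ minimize $K$. By the definition of $\hat s^*$,

$$K(\hat s^*)\le K(s^0)+2\langle z,\hat s^*-s\rangle-2\langle z,s^0-s\rangle.$$

Apply (5) with $x=\hat s^*$, move $K(\hat s^*)/2$ to the left, and take expectations. The last term has mean zero. Finally,

$$K(s^0)=\min_{\mathcal B}\sum_i\min(s_i^2[\mathcal B],\Lambda)\le\Lambda\tau^{-2}\mathcal R^*(s,\mathcal L).\qquad\square$$

The next four lemmas prepare the lower bounds. Let $\gamma$ be the standard normal density in any dimension, and put $\gamma_h=\gamma(\cdot-h)$. The vector of ones is $\mathbf 1$.

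**Lemma 3.** *Let $d\ge2$ be a power of two, let $r\ge2$ be even, and put $a=1/(3\sqrt{2\log d})$. There is a random vector $\zeta\in\mathbb R^d$ with a density $f$ such that:*

1. *its coordinates are standard normal and $r$-wise independent;*
2. *$\tau_2(\langle\zeta,\theta\rangle)\le C(\|\theta\|+|\langle\theta,\mathbf 1\rangle|)$ for all $\theta$;*
3. *$f\ge\frac12\gamma$ and $f\ge\frac14d^{-r/2}\gamma_{a\mathbf 1}1_G$, for some set $G$ with $\int_G\gamma_{a\mathbf 1}\ge\frac12$.*

*Proof.* We start from the BCH construction of Alon, Babai and Itai [13]. Index the coordinates by the field $\mathbb F_d$ and put

$$\varepsilon_x=(-1)^{c_0+\operatorname{Tr}(c_1x+c_3x^3+\dots+c_{r-1}x^{r-1})},$$

where $c_0\in\mathbb F_2$ and $c_1,c_3,\dots,c_{r-1}\in\mathbb F_d$ are independent and uniform.

If $\mathrm E\prod_{x\in X}\varepsilon_x\ne0$, then $\sum_{x\in X}x^j=0$ for $j=0$ and for odd $j<r$. By squaring, this holds for all $0\le j\le r$. The Vandermonde determinant excludes it when $1\le|X|\le r$. So the signs are uniform and $r$-wise independent. They all equal $+1$ with probability at least $\frac12d^{-r/2}$. Now permute them by an independent uniform permutation, which preserves both properties.

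Put $u=\sqrt{2\log d}$. The normal distribution function satisfies $\Phi(u)\ge1-1/(2d)$. Define on the line

$$f_+(x)=\gamma(x-a)1_{\{x\le a+u\}}/\Phi(u),\qquad f_-=2\gamma-f_+.$$

Both are densities, because $f_+/\gamma\le\frac43e^{au+a^2/2}<2$. Given the signs, draw the $\zeta_x'$ independently with densities $f_{\varepsilon_x}$. Let the law of $\zeta$ be the equal mixture of the law of $\zeta'$ and the standard normal law.

Property 1 follows from $f_++f_-=2\gamma$. Property 3 holds with $G=(-\infty,a+u]^d$.

It suffices to prove property 2 for $\zeta'$. The means of $f_\pm$ are $\pm\mu$ with $|\mu|\le1$. With $\bar\varepsilon$ the average of the signs,

$$\langle\zeta',\theta\rangle=\sum\theta_x(\zeta'_x-\mu\varepsilon_x)+\mu\sum\theta_x(\varepsilon_x-\bar\varepsilon)+\mu\bar\varepsilon\langle\theta,\mathbf 1\rangle.$$

Given the signs, the terms of the first sum are independent and centered. Since $f_\pm\le2\gamma$, that sum has $\tau_2$-norm at most $C\|\theta\|$. The last term is centered and bounded by $|\langle\theta,\mathbf 1\rangle|$.

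Given $\bar\varepsilon$, the signs are a uniform permutation of fixed numbers, so they are negatively associated [14]. In particular $\mathrm E\prod F_x(\varepsilon_x)\le\prod\mathrm EF_x(\varepsilon_x)$, conditionally, for positive functions $F_x$ that are all nondecreasing or all nonincreasing. Apply this and Hoeffding's lemma to the positive and negative parts of $\theta$. The middle term then has $\tau_2$-norm at most $2\|\theta\|$. □

**Definition 3.** A library has a *hidden family* with parameters $(d,N,k)$, $k\ge1$, if there are disjoint sets of coordinates $Q_1,\dots,Q_N$ (the *cells*), vectors $g_i,h_i$ supported in $Q_i$, and a signal $s_0$ such that:

- (H1) $g_i$ has exactly $d$ nonzero entries, all equal to $\pm1$, and $\|h_i-g_i\|\le1$;
- (H2) $\sum_i\langle g_i,e\rangle^2\le16$ for every library vector $e$;
- (H3) $N_{\mathcal L}\big(s_0+\sum_{i\in X}h_i\big)\le k(1+|X|)$ for every $X\subset\{1,\dots,N\}$.

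**Lemma 4.** *Let $r\ge2$ be even and let $d\ge4$ be a power of two. Suppose that $\mathcal L$ has a hidden family with $N\ge d^{r/2}$.*

*(a) There is a noise with $r$-wise independent standard normal coordinates that satisfies Condition $A$ with $\varphi_2$ and an absolute $\tau$, and for which $\rho(\mathcal L,z)\ge cd/(k\log d)$.*

*(b) There is a noise that satisfies $B_r$ with $\sigma=2$ and has all library coefficients bounded by $5$, and for which $\rho(\mathcal L,z)\ge cd/(k\tau^2)$.*

*Proof.* Discard cells so that $N=d^{r/2}$. By (H1), $d/4\le\|h_i\|^2\le4d$. For any prior on $s$, the factor $\rho(\mathcal L,z)$ is at least the Bayes risk divided by the prior mean of $\tau^2+\mathcal R^*$. By (H3), this mean is at most $3k\tau^2$ for both priors below.

(a) On the support of each $g_i$, place an independent copy of $\zeta$ from Lemma 3, multiplied entrywise by $g_i$. Let all other coordinates be independent standard normal variables. The coordinates of $z$ are then $r$-wise independent. By (H2), every library vector satisfies

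$$\tau_2^2(\langle z,e\rangle)\le C\Big(1+\sum_i\langle g_i,e\rangle^2\Big)\le17C.$$

Take $s=a(s_0+\sum_i\omega_ih_i)$, where the $\omega_i$ are independent Bernoulli variables with mean $1/N$. The cells are independent, so the Bayes risk equals

$$a^2\sum_i\|h_i\|^2\,\mathrm E\operatorname{Var}(\omega_i\mid y|_{Q_i}).$$

Let $f_i$ be the density of $z|_{Q_i}$. Put $p_0=(1-1/N)f_i$ and $p_1=N^{-1}f_i(\cdot-ah_i)$. By Lemma 3,

$$p_0\ge\frac{\gamma_{ag_i}1_{G_i}}{8N},\qquad p_1\ge\frac{\gamma_{ah_i}}{2N},$$

for a set $G_i$ with $\int_{G_i}\gamma_{ag_i}\ge\frac12$. The total variation distance between $\gamma_{ag_i}$ and $\gamma_{ah_i}$ is at most $a/\sqrt{2\pi}<\frac14$. Therefore

$$\mathrm E\operatorname{Var}(\omega_i\mid y|_{Q_i})=\int\frac{p_0p_1}{p_0+p_1}\ge\frac12\int\min(p_0,p_1)\ge\frac1{64N}.$$

So the Bayes risk is at least $a^2d/256$.

(b) Let $z$ equal $0$ with probability $\frac12$, and each of $\pm h_i$ with probability $1/(4N)$. Its library coefficients are bounded by $5$, by (H1) and (H2). The $h_i$ are orthogonal, so $\mathrm E|\langle z,\theta\rangle|^r\le(4d)^{r/2}/(2N)\le2^r$ for unit $\theta$.

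Give $s_0$ prior mass $\frac12$ and each $s_0+h_i$ mass $1/(2N)$. The observation $s_0+h_i$ can come from $s_0$ or from $s_0+h_i$, in each case with joint probability at least $1/(8N)$. So the Bayes risk is at least $\sum_i\|h_i\|^2/(16N)\ge d/64$. □

For Walsh packets we hide a real noiselet [15]. The device of interpolating on the middle layers of the cube is taken from Alman and Williams [16], who used it to show that the Walsh–Hadamard matrix is not rigid.

**Lemma 5.** *Let $d=2^m$ and $\alpha=\log_23-\frac23<0.92$. There are $g\in\{\pm1\}^d$ and $f\in\mathbb R^d$ such that:*

1. *$|\langle g,e\rangle|\le\sqrt2$ for every vector $e$ of $\mathcal W_d$;*
2. *$f$ has at most $d^\alpha$ nonzero Walsh coefficients;*
3. *$f+g$ has at most $2d^\alpha$ nonzero entries.*

*Proof.* Index the coordinates by their binary digits $x\in\{0,1\}^m$, and let $|x|$ be the number of ones. Put

$$g(x)=\operatorname{Re}\big[(1-\mathrm i)\,\mathrm i^{|x|}\big]\in\{\pm1\}.$$

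Each vector of $\mathcal W_d$ is a tensor product of factors $(1,0)$, $(0,1)$ and $(1,\pm1)/\sqrt2$. Each such factor has inner product of modulus one with $(1,\mathrm i)$. Since $(\mathrm i^{|x|})_x=(1,\mathrm i)^{\otimes m}$, property 1 follows.

The open interval $(m/3,2m/3)$ contains at most $\lfloor m/3\rfloor+1$ integers. Choose a polynomial $P$ of degree at most $m/3$ with $P(|x|)=-g(x)$ whenever $|x|$ lies in this interval. Put $f(x)=P(|x|)$.

Then $f$ is a combination of the characters $(-1)^{\omega\cdot x}$ with $|\omega|\le m/3$. Also, $f+g$ vanishes unless $|x|\le m/3$ or $|x|\ge2m/3$. Both counts follow from the entropy bound $\sum_{j\le m/3}\binom mj\le2^{\alpha m}$. □

For block cosines we hide a thin line along a block boundary. We use the description of cosine bases by difference matrices [17] and the classical Chebyshev–Markov rational functions (see [18]).

**Lemma 6.** *Let $b\ge1$ be an integer and $L=\lceil\sqrt{b\log(2b)}\,\rceil$. Let $\delta\in\mathbb R^b$ be the last coordinate vector, and put*

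$$\psi_j(t)=\cos\big(\pi(j+\tfrac12)(t+\tfrac12)/b\big),\qquad0\le j,t<b.$$

*There are a combination $f$ of at most $L$ vectors $\psi_j$, and a combination $f'$ of at most $2L$ vectors (3) with $\ell=b$, such that*

$$\|f'-f-\delta\|\le\frac1{2\sqrt b}.$$

*Proof.* If $2L\ge b$, take $f=0$ and $f'=\delta$. Assume now that $2L<b$.

Define $(Du)(t)=\frac14\big(2u(t)-u(t-1)-u(t+1)\big)$, with the conventions $u(-1)=u(0)$ and $u(b)=u(b-1)$. The eigenvectors of $D$ are the vectors (3), with eigenvalues $x_j=\sin^2(\pi j/2b)$.

The formula for $\psi_j$ gives $\psi_j(-1)=\psi_j(0)$ and $\psi_j(b)=-\psi_j(b-1)$. Hence

$$(D-\mu_j)\psi_j=-\tfrac12\psi_j(b-1)\,\delta,\qquad\mu_j=\sin^2\big(\pi(j+\tfrac12)/2b\big).$$

Since $\mu_j$ is not an eigenvalue of $D$, the vector $(D-\mu_j)^{-1}\delta$ is a multiple of $\psi_j$.

For $0\le j<L$ put $w_j=\sqrt{(x_{2L}-\mu_j)/(1-\mu_j)}\in(0,1)$. Then

$$w_j^2\ge x_{2L}-x_L=\sin\frac{3\pi L}{2b}\,\sin\frac{\pi L}{2b}\ge\Big(\frac Lb\Big)^2.$$

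Define

$$F(x)=\prod_{j<L}\frac{w+w_j}{w-w_j}+\prod_{j<L}\frac{w-w_j}{w+w_j},\qquad w^2=\frac{x-x_{2L}}{x-1}.$$

The expression is even in $w$. Clearing denominators shows that $F$ is a real polynomial in $x$ of degree at most $L$, divided by $\prod_{j<L}(x-\mu_j)$.

On $[x_{2L},1)$ the number $w$ is imaginary, so $|F|\le2$ there. At $x=\infty$ we have $w=1$, so

$$F(\infty)\ge\prod_{j<L}\frac{1+w_j}{1-w_j}\ge e^{2L^2/b}\ge4b^2.$$

Put $R=F/F(\infty)$. By partial fractions, $R(D)\delta=\delta+f$ with $f\in\operatorname{span}\{\psi_j:j<L\}$. Let $f'$ be the projection of $R(D)\delta$ onto the first $2L$ eigenvectors of $D$. At every other eigenvalue $|R|\le1/(2b^2)$, which proves the claim. □

**Theorem 1.** *Let $\mathcal L$ be a tree library and $r\ge2$. The inequality*

$$\mathrm E\|\hat s^*-s\|^2\le\frac{2\Lambda}{\tau^2}\big(\tau^2+\mathcal R^*(s,\mathcal L)\big)\tag{6}$$

*holds for all $s$ in each of the following cases.*

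*(a) Conditions $A$ and $B_r$ hold, and $\Lambda=1920J\max\{\tau^2,\,T^2,\,(MT^2\sigma^r)^{2/(r+2)}\}$.*

*(b) Condition $B_r$ holds, and $\Lambda=320\max\{\tau^2,\,\sigma^2n^{4/r}\}$.*

*In particular, if $\varphi=\varphi_p$, $r$ is even, and Conditions $A$ and $I_r$ hold, then*

$$\rho(\mathcal L,z)\le C_p\,n^{2/(r+2)}(\log n)^{\beta+3/2}.\tag{7}$$

*If also $r\ge\log n$, then*

$$\rho(\mathcal L,z)\le C_p(\log n)^\beta.\tag{8}$$

*Proof.* (a) In Lemma 2, let $\mathcal F$ consist of the intervals of leaves below single nodes. An arbitrary interval partly covers at most two nodes of each depth. Each of these has at most three fully covered children. So we may take $\kappa=6J$, and $\lambda$ is the maximum displayed in (a).

Besides its library vectors, each node $v$ contributes at most two vectors to $\Theta$, and both lie in $V_v$. If $T^2\dim V_v\le\lambda$, then every unit vector $\theta\in V_v$ satisfies

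$$\big(\langle z,\theta\rangle^2-\lambda\big)_+\le\sum_{e\in\mathcal B_v}\big(\langle z,e\rangle^2-T^2\big)_+.$$

By Lemma 1(a), these nodes and all library vectors together contribute at most $24T^2$ to $\mathrm ES$.

Since $\sum_v\dim V_v=M$, there are at most $MT^2/\lambda$ other nodes. For them we use

$$\mathrm E\big(\langle z,\theta\rangle^2-\lambda\big)_+\le\sigma^r\lambda^{1-r/2}.\tag{9}$$

They contribute at most $2MT^2\sigma^r\lambda^{-r/2}\le2\lambda$. Thus $\mathrm ES\le26\lambda$, and Lemma 2 gives (6).

(b) Let $\mathcal F$ contain all intervals, so that $\kappa=1$. The list $\Theta$ has at most $3n^2$ entries. By (9), $\mathrm ES\le3\lambda$, and (6) follows again.

For (8), apply (b) and Lemma 1(b) with the least even integer not below $\log n$. This also gives (7) when $r\ge\log n$. When $r<\log n$, we have $\max(T^2,\sigma^2)\le C_p\tau^2(\log n)^\beta$ and $M^{2/(r+2)}\le n^{2/(r+2)}\sqrt{J+1}$. Then (a) gives (7). □

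**Theorem 2.** *Let $r\ge2$ be even and let $n\ge2^{r+4}$ be a power of four. In each case below there is a noise with $r$-wise independent standard normal coordinates, satisfying Condition $A$ with $\varphi_2$ and an absolute $\tau$, for which the stated bound holds.*

*(a) For some tree library $\mathcal L$ containing the coordinate basis,*
$$\rho(\mathcal L,z)\ge c\,n^{2/(r+2)}/\log^2n.$$

*(b) For Walsh packets,*
$$\rho(\mathcal W_n,z)\ge c\,n^{0.16/(r+2)}/\log^2n.$$

*(c) For block cosines,*
$$\rho(\mathcal C_n,z)\ge c\,n^{1/(r+4)}/\log^{5/2}n.$$

*For every $\varphi$, the same bounds hold for another noise, which satisfies Conditions $A$ and $B_r$ with $\sigma=2$ and has all library coefficients bounded by $5$. For this noise, $c$ and $\tau$ depend on $\varphi$ only.*

*Proof.* By Lemma 4 it suffices to construct hidden families. We will use that the coarsest cut containing a set $X$ of nodes of equal depth has at most $1+3J|X|$ nodes.

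In (a) and (b), let $d$ be the largest power of two with $d^{(r+2)/2}\le n$. The cells are the $N=n/d\ge d^{r/2}$ dyadic intervals of length $d$. Let $g_i=h_i$ be the copy on $Q_i$ of the vector $g$ of Lemma 5.

Every vector $e$ of $\mathcal W_n$ satisfies $\sum_i\langle g_i,e\rangle^2\le2$. If $e$ lies in one cell, this is Lemma 5. If its support has length $\ell>d$, then on each of $\ell/d$ cells it equals $\pm\sqrt{d/\ell}$ times a normalized Walsh function.

(a) Let $U$ be the rotation of the plane spanned by $\mathbf 1$ and $g$ that takes $\mathbf 1$ to a positive multiple of $\Gamma\mathbf 1+g$. Choose $\Gamma$ so large that $\|U-\mathrm{Id}\|\le d^{-1/2}$. Obtain $\mathcal L$ from $\mathcal W_n$ by applying $U$ to the basis of each cell and leaving all other nodes unchanged.

The new vectors satisfy $|\langle g,Ue\rangle|\le\sqrt2+1$, so (H2) holds. Take $s_0=\Gamma\mathbf 1\in\mathbb R^n$. In the coarsest cut containing the cells indexed by $X$, the signal $s_0+\sum_{i\in X}h_i$ has one nonzero coefficient per node. So (H3) holds with $k=3J$.

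(b) Let $s_0$ be the periodic repetition of the vector $f$ of Lemma 5. It has at most $d^\alpha$ nonzero Walsh coefficients on each dyadic interval of length at least $d$.

Take the same cut, but replace each cell indexed by $X$ with its leaves. On such a cell the signal equals $f+g$ and has at most $2d^\alpha$ nonzero entries. So (H3) holds with $k=6Jd^\alpha$. The bound follows because $2(1-\alpha)>0.16$.

(c) Let $d$ be the largest power of two with $d^{(r+4)/2}\le n$, and put $b=d/4$. The cells are the $N=4n/d^2\ge d^{r/2}$ dyadic squares of side $2b$. Take $f,f',\delta$ from Lemma 6 and extend them to $0\le t<2b$ by the rule $u(2b-1-t)=-u(t)$.

The extension of $\psi_j$ is $\cos(\pi(2j+1)(t+\frac12)/2b)$. Use this formula to define $f(t)$ for all $t$, and put $s_0(t_1,t_2)=f(t_1)$. On a dyadic interval of length $\ell\ge2b$, each of these cosines is one of the vectors (3) up to sign. Hence $s_0$ has at most $L$ nonzero coefficients on every dyadic square of side at least $2b$.

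On the cell $Q_i$ we have $s_0=\eta_if\otimes\mathbf 1$ with $\eta_i=\pm1$. Put

$$g_i=\eta_i\,\delta\otimes\mathbf 1,\qquad h_i=\eta_i(f'-f)\otimes\mathbf 1.$$

Then $g_i$ has $4b=d$ nonzero entries, and $\|h_i-g_i\|\le\sqrt{4b}/(2\sqrt b)=1$. This is (H1).

A library vector $e$ on a square of side $\ell$ has entries of modulus at most $2/\ell$. If $\ell\le2b$, it lies in one cell and meets at most $2\ell$ points of the support of $g_i$, so $|\langle g_i,e\rangle|\le4$. If $\ell>2b$, then

$$\sum_i\langle g_i,e\rangle^2\le(\ell/2b)^2(8b/\ell)^2=16.$$

This is (H2).

Finally, $s_0+h_i=\eta_if'\otimes\mathbf 1$ on $Q_i$. Reflection changes the vectors (3) only by a sign, so this signal has at most $2L$ nonzero coefficients on each of the four children of $Q_i$. Thus (H3) holds with $k=24JL\le C\sqrt{d\log d}\,\log n$. □

**Corollary 1.** *Fix $p\ge2$, and let $\mathcal L_n$ be $\mathcal W_n$ or $\mathcal C_n$, where $n\to\infty$ through powers of four. For even $r_n\ge2$, let $\rho_n$ be the supremum of $\rho(\mathcal L_n,z)$ over noises satisfying Condition $A$ with $\varphi_p$ and Condition $I_{r_n}$. Then*

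$$\rho_n=n^{o(1)}\iff r_n\to\infty,$$

$$\rho_n\le(\log n)^{O(1)}\iff\liminf_{n}\frac{r_n\log\log n}{\log n}>0.$$

*Proof.* By scaling, $\rho_n$ does not depend on $\tau$. Gaussian noise and multiples of one library vector show that $\rho_n\ge c_p$. Sufficiency then follows from (7). By Theorem 2, for each $n$ either $r_n>\log_2n-4$ or $\rho_n\ge c_p\,n^{0.16/(r_n+4)}/\log^{5/2}n$. This gives necessity. □

**Example 2.** Let the coordinates of $z$ be symmetric Weibull variables with $P\{|z_i|>x\}=\exp(-x^q/q)$, where $1<q<2$. They belong to $Sub_{\varphi_p}(\Omega)$ [3, 12]. Suppose that they are $r$-wise independent for some even $r\ge\log n$.

Lemma 1(b) and Theorem 1(b) give the factor $C_q(\log n)^{2/q}$ in every tree library. This is the order found in [7] for the coordinate basis alone, under independent noise of unknown law with such tails. Unlike the threshold in [3, Theorem 4], ours does not involve the unknown complexity of the signal.

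**Example 3.** The noise can be exactly white and bounded in all Walsh packet bases. Let $n=d^2$, where $d\ge4$ is a power of two. Write an index as $x=(x',x'')$, where $x'$ labels one of $d$ cells. Let $g^{(n)}$ be the vector of Lemma 5 in dimension $n$, and let $g_i$ be as in Theorem 2(b). Consider the $n$ vectors

$$g_i,\qquad(-1)^{|x''|}g_i,\qquad(-1)^{\omega\cdot x}g^{(n)}\quad\text{with }\omega''\notin\{0,\mathbf 1\}.$$

They are orthogonal, because on each cell $g^{(n)}$ equals $\pm g$ or $\pm(-1)^{|x''|}g$. Their library coefficients are bounded by $\sqrt2$, since multiplication by a character preserves the set of library vectors up to sign.

For each of these vectors $w$, let $z$ equal each of $\pm w$ with probability $1/(12\|w\|^2)$. Otherwise let $z=0$. Then

$$\operatorname{Cov}z=\tfrac16\mathrm{Id},\qquad P\{z=0\}\ge\tfrac12,\qquad P\{z=g_i\}=\frac1{12d}.$$

The prior of Lemma 4(b) has Bayes risk at least $d/48$. So for every $\varphi$, with $\tau=C_\varphi$,

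$$\rho(\mathcal W_n,z)\ge c_\varphi\,n^{0.04}/\log n.$$

By Remark 1, each single basis of the library has a bounded factor for this noise.

## 3 Conclusions

Tail bounds on the noise coefficients suffice for de-noising in a given basis. They do not suffice for choosing the basis, even when the noise is white and its coefficients are bounded. Two sparse signals from different bases can differ in a direction that is almost orthogonal to every library vector, and the noise must be controlled in that direction too.

In a tree library only polynomially many such directions matter for each signal. This is why independence of order $\log n$ is enough, and why independence of fixed even order $r$ gives the exponent $2/(r+2)$.

That exponent is sharp over the class of tree libraries. For $\mathcal W_n$ and $\mathcal C_n$ we have shown that the exponent is of order $1/r$, but we have not found its exact value. The logarithmic factors are not optimized, and the upper bounds are not claimed for libraries without a tree structure.
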